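# A short proof of global convergence of a primal-dual interior point method over second order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the line search interior point method of Yamashita and Yabe for nonlinear optimization over second order cones. Their main theorem says that, for a fixed barrier parameter, the iterates have an accumulation point and every accumulation point is a barrier KKT point. It assumes smooth data, bounded primal iterates, a full rank Jacobian, bounded positive semidefinite Hessian approximations, bounded and uniformly nonsingular commutative scalings, and a large enough penalty parameter. We give a short proof for the same algorithm under the same assumptions. The main step bounds the predicted decrease of the merit function from below by three squares, which together control the primal and dual steps. The proof also shows that the residuals are square summable.

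**Key words.** second order cone, primal-dual interior point method, merit function, secant equations, global convergence

**AMS subject classifications.** 90C30, 90C51

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\in\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^s, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$, $n=n_1+\cdots+n_s$, and

$$\mathcal K^i=\{x^i=(x_0^i,\bar x^i)\in\mathbf R\times\mathbf R^{n_i-1}\mid x_0^i\ge\|\bar x^i\|\}.$$

The norm $\|\cdot\|$ is Euclidean, and $x\succ0$ stands for $x\in\operatorname{int}\mathcal K$.

Yamashita and Yabe [8] introduced a primal-dual interior point method for (1). Their main result [8, Theorem 3] is the global convergence of its inner iteration, Algorithm SOCPLS. Their proof rests on seven lemmas. It analyzes a potential function through common Jordan frames and the equality case of the arithmetic-geometric mean inequality. It then bounds the Newton directions through the nonsingularity of the Newton matrix, and ends with an argument by contradiction that uses a nonsmooth mean value inequality.

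Related methods for nonlinear semidefinite programming, with other merit functions, were analyzed by Yamashita, Yabe and Harada [9] and by Kato, Yabe and Yamashita [4]. Arahata, Okuno and Takeda [2] obtained complexity bounds for a different method, without equality constraints, based on the merit function of [9]. For Algorithm SOCPLS itself, we know of no proof other than the original one.

We prove the theorem by showing that the predicted decrease of the merit function is at least a constant times $\|\Delta x\|^2+\|\Delta z\|^2$, where $\Delta x$ and $\Delta z$ are the primal and dual steps. The corresponding estimate in [8] contains only $\|\Delta x\|^2$. With both terms present, Taylor's theorem and a telescoping sum finish the proof, and none of the three stages described above is needed.

Several ingredients come from earlier work. The two secant equations in Lemma 1 define a class of scalings due to Tunçel [7]; see also Myklebust and Tunçel [5, Definition 2.7]. The square expanded in Lemma 2 is a variant of the gradient proximity measure of Nesterov and Todd [6] (see [5, Corollary 2.9]), and a similar square gives descent for the primal-dual barrier function of [9]. The estimate of the barrier penalty term repeats the short computation of [8, Lemma 4]. The step size bound is the usual one for convex composite functions, as in Burke and Engle [3, Section 4]. What we add is the choice of square in Lemma 2, which fits the nonsmooth potential of [8] and recovers $\Delta z$, together with a brief compactness argument. Apart from the standard algebraic facts stated in Section 2, everything we use is proved here.

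Section 2 fixes the notation. Sections 3.1 and 3.2 treat the Newton equations and the merit function, Section 3.3 states the algorithm, and Section 3.4 proves the theorem. Section 4 compares the two proofs.

## 2 Barrier KKT conditions and algebraic preliminaries

Let $\mathrm{Arw}(x)$ be the block diagonal matrix with blocks

$$\mathrm{Arw}(x^i)=\begin{pmatrix}x_0^i&(\bar x^i)^t\\ \bar x^i&x_0^iI\end{pmatrix}.$$

Put $x\circ z=\mathrm{Arw}(x)z$, and let $e$ be the vector with blocks $e^i=(1,0,\dots,0)^t$. For $x\succ0$, the matrix $\mathrm{Arw}(x)$ is positive definite, and we set

$$\det(x^i)=(x_0^i)^2-\|\bar x^i\|^2,\qquad (x^{-1})^i=\frac{(x_0^i,-\bar x^i)}{\det(x^i)},\qquad B(x)=-\frac12\sum_{i=1}^s\log\det(x^i).$$

These definitions give at once

$$\mathrm{Arw}(x)e=x,\qquad \mathrm{Arw}(x)x^{-1}=e,\qquad x^tx^{-1}=s,\qquad \nabla B(x)=-x^{-1}. \tag{2}$$

For $p\succ0$, let $T_p=2\mathrm{Arw}(p)^2-\mathrm{Arw}(p\circ p)$. This matrix is symmetric and nonsingular, maps $\operatorname{int}\mathcal K$ onto itself, and satisfies $(T_px)^{-1}=T_p^{-1}x^{-1}$ for $x\succ0$ (see [1, Section 4]). Hence, for $x,z\succ0$, the scaled vectors $\tilde x=T_px$ and $\tilde z=T_p^{-1}z$ lie in $\operatorname{int}\mathcal K$, and

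$$T_p\tilde x^{-1}=x^{-1},\qquad T_pz^{-1}=\tilde z^{-1}. \tag{3}$$

Write $w=(x,y,z)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^n$, and let $A(x)$ be the Jacobian of $g$. The barrier parameter $\mu>0$ is fixed throughout. We call $w$ a *barrier KKT (BKKT) point* if $x\succ0$, $z\succ0$ and

$$r(w,\mu)\equiv\begin{pmatrix}\nabla f(x)-A(x)^ty-z\\ g(x)\\ x\circ z-\mu e\end{pmatrix}=0.$$

We also use the abbreviations $u=(x,z)$ and $U=\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.

## 3 Convergence to a barrier KKT point

### 3.1 The Newton equations

Let $u\in U$ and $p\succ0$, and write $T=T_p$, $X=\mathrm{Arw}(\tilde x)$ and $Z=\mathrm{Arw}(\tilde z)$. Let $G$ be the Hessian of the Lagrangian or an approximation of it. The search direction $\Delta w=(\Delta x,\Delta y,\Delta z)$ of [8] solves

$$G\Delta x-A(x)^t\Delta y-\Delta z=-\big(\nabla f(x)-A(x)^ty-z\big), \tag{4}$$

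$$A(x)\Delta x=-g(x), \tag{5}$$

$$ZT\Delta x+XT^{-1}\Delta z=\mu e-XZe. \tag{6}$$

The first lemma lets us work with unscaled variables from now on.

**Lemma 1** *Suppose that $X$ and $Z$ commute. Then $H=TX^{-1}ZT$ is symmetric positive definite and satisfies*

$$Hx=z,\qquad Hz^{-1}=x^{-1}. \tag{7}$$

*Moreover, equation* (6) *is equivalent to*

$$H\Delta x+\Delta z=\mu x^{-1}-z. \tag{8}$$

*Proof.* The product of the commuting symmetric positive definite matrices $X^{-1}$ and $Z$ is symmetric positive definite, and hence so is $H$. By (2) and (3), we have $TZe=z$ and $TX^{-1}e=x^{-1}$. Therefore

$$Hx=TX^{-1}ZXe=TZe=z,\qquad Hz^{-1}=TX^{-1}Z\tilde z^{-1}=TX^{-1}e=x^{-1}.$$

Multiplying (6) by $TX^{-1}$ gives (8). □

### 3.2 Two estimates for the merit function

Put $\psi(\xi)=\xi+|\xi-\mu|$ and $\tau=\tau(u)=\psi(x^tz/s)$. The function $\psi$ is convex and Lipschitz continuous, and

$$\psi(\mu)=\mu,\qquad \tau\ge\mu,\qquad s\tau\ge x^tz. \tag{9}$$

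With parameters $\rho,\nu,\sigma>0$, the merit function of [8] is

$$F(u)=f(x)+\mu B(x)+\rho\|g(x)\|_1+\nu\big[(s+\sigma)\log\tau+B(x)+B(z)\big].$$

Its predicted change along $d=(d_x,d_z)$ is $\Delta F_l(u;d)=\Delta F_{BPl}+\nu\Delta F_{Pl}$, where

$$\Delta F_{BPl}=(\nabla f(x)-\mu x^{-1})^td_x+\rho\big(\|g(x)+A(x)d_x\|_1-\|g(x)\|_1\big),$$

$$\Delta F_{Pl}=\frac{s+\sigma}{\tau}\left[\psi\Big(\frac{x^tz+z^td_x+x^td_z}{s}\Big)-\tau\right]-(x^{-1})^td_x-(z^{-1})^td_z.$$

The next lemma is the main step. It bounds the predicted decrease along $\Delta u=(\Delta x,\Delta z)$ by the squares of three quantities, and it expresses $\Delta z$ in terms of the same three quantities.

**Lemma 2** *Let $\Delta w$ solve* (4)–(6). *Suppose that $X$ and $Z$ commute, $G$ is positive semidefinite, and $\rho\ge\|y+\Delta y\|_\infty$. Put $a=1-\mu/\tau$ and $v=x^{-1}-z/\tau$. Then*

$$-\Delta F_l(u;\Delta u)\ \ge\ \Delta x^tH\Delta x+\nu\sigma a^2+\nu\mu\,v^tH^{-1}v \tag{10}$$

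*and*

$$\Delta z=\mu v-az-H\Delta x. \tag{11}$$

*Proof.* Equation (11) is a rearrangement of (8).

Adding (4) and (8) gives $\nabla f(x)-\mu x^{-1}=A(x)^t(y+\Delta y)-(G+H)\Delta x$. Together with (5), this yields

$$\Delta F_{BPl}=-\Delta x^t(G+H)\Delta x-g(x)^t(y+\Delta y)-\rho\|g(x)\|_1\le-\Delta x^tH\Delta x.$$

Next let $q=(x^{-1})^tz^{-1}$. Taking the inner products of (8) with $x$ and with $z^{-1}$, and using (7), we obtain

$$z^t\Delta x+x^t\Delta z=\mu s-x^tz,\qquad (x^{-1})^t\Delta x+(z^{-1})^t\Delta z=\mu q-s.$$

Since $\psi(\mu)=\mu$, it follows that

$$\Delta F_{Pl}=(s+\sigma)\Big(\frac\mu\tau-1\Big)-(\mu q-s)=-\sigma a-\mu\Big(q-\frac s\tau\Big).$$

By (9) we have $0\le a<1$, so $a^2\le a$. By (7) and (9),

$$v^tH^{-1}v=\Big(x^{-1}-\frac z\tau\Big)^t\Big(z^{-1}-\frac x\tau\Big)=q-\frac{2s}\tau+\frac{x^tz}{\tau^2}\le q-\frac s\tau.$$

Thus $\Delta F_{Pl}\le-\sigma a^2-\mu\,v^tH^{-1}v$, and (10) follows. □

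The second estimate compares the actual change of $F$ with the predicted one.

**Lemma 3** *Let $f$ and $g$ be of class $C^2$, and let $S\subset U$ be compact. There are constants $\delta,C>0$ with the following property. If $u\in S$, $0\le\alpha\le1$ and $\alpha\|d\|\le\delta$, then $u+\alpha d\in U$ and*

$$F(u+\alpha d)-F(u)\le\alpha\Delta F_l(u;d)+C\alpha^2\|d\|^2. \tag{12}$$

*Proof.* Choose $\delta$ so that the closed $\delta$-neighborhood of $S$ lies in $U$. Let $u\in S$ and $\|d\|\le\delta$. In $F(u+d)-F(u)$, first apply the bound

$$\log\tau(u+d)-\log\tau(u)\le\frac{\tau(u+d)-\tau(u)}{\tau(u)}.$$

Then replace the values at $u+d$ of $f(x)$, $g(x)$, $B(x)$, $B(z)$ and $x^tz$ by their linearizations at $u$. The resulting expression is exactly $\Delta F_l(u;d)$. The five Taylor remainders are $O(\|d\|^2)$ uniformly in $u$, because the neighborhood is compact. Since $\|\cdot\|_1$ and $\psi$ are Lipschitz continuous and $\tau(u)\ge\mu$, we get

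$$F(u+d)-F(u)\le\Delta F_l(u;d)+C\|d\|^2.$$

To obtain (12), use this with $\alpha d$ in place of $d$. The function $\Delta F_l(u;\cdot)$ is convex and vanishes at $0$, so $\Delta F_l(u;\alpha d)\le\alpha\Delta F_l(u;d)$. □

### 3.3 The line search algorithm

We now state the algorithm of [8]. A subscript $k$ marks a quantity formed at the $k$-th iterate.

**Algorithm SOCPLS**

**Step 0.** Choose $w_0$ with $u_0\in U$, parameters $\mu,\rho,\nu,\sigma>0$ and $\beta,\gamma,\varepsilon_0\in(0,1)$, and a tolerance $\varepsilon'>0$. Put $k=0$.

**Step 1.** Stop if $\|r(w_k,\mu)\|\le\varepsilon'$.

**Step 2.** Choose $G_k$ and $p_k\succ0$, and solve (4)–(6) at $w_k$ for $\Delta w_k$.

**Step 3.** Let $\alpha_k^{\max}=\sup\{\alpha>0\mid u_k+\alpha\Delta u_k\in U\}$ and $\bar\alpha_k=\min\{1,\gamma\alpha_k^{\max}\}$. Take as $\alpha_k$ the first number $\alpha$ in the list $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which

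$$F(u_k+\alpha\Delta u_k)-F(u_k)\le\varepsilon_0\alpha\Delta F_l(u_k;\Delta u_k). \tag{13}$$

**Step 4.** Put $u_{k+1}=u_k+\alpha_k\Delta u_k$ and $y_{k+1}=y_k+\Delta y_k$. Increase $k$ by one and return to Step 1. □

The analysis below never uses Step 1, so it also applies when the stopping test is removed.

### 3.4 Global convergence

The hypotheses are those of [8, Theorem 3].

**Assumptions**

**(A1)** Both $f$ and $g$ are of class $C^2$.

**(A2)** All the points $x_k$ belong to one compact set $\Omega$.

**(A3)** Each Jacobian $A(x_k)$ has full row rank.

**(A4)** The $G_k$ form a bounded sequence of positive semidefinite matrices.

**(A5)** The matrices $X_k$ and $Z_k$ commute, $\{p_k\}$ is bounded, and $\liminf_{k\to\infty}\det(p_k^i)>0$ for each $i$.

**(A6)** For every $k$, we have $\|y_k+\Delta y_k\|_\infty<\rho$. □

**Lemma 4** *Let* (A1)–(A6) *hold, and let $\{w_k\}$ be an infinite sequence of iterates of Algorithm SOCPLS.*

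(i) *The points $u_k$ lie in a compact set $S\subset U$, and $\{y_k\}$, $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.*

(ii) *There is a constant $c>0$ such that, for all $k$,*

$$\Delta F_l(u_k;\Delta u_k)\le-c\|\Delta u_k\|^2. \tag{14}$$

*Proof.* (i) For $u\in U$ and $i=1,\dots,s$, define the positive numbers

$$\lambda_{2i-1}=x_0^i+\|\bar x^i\|,\quad \lambda_{2i}=x_0^i-\|\bar x^i\|,\quad \kappa_{2i-1}=z_0^i-\|\bar z^i\|,\quad \kappa_{2i}=z_0^i+\|\bar z^i\|.$$

The Cauchy–Schwarz inequality and (9) give

$$\sum_{j=1}^{2s}\lambda_j\kappa_j=2\sum_{i=1}^s\big(x_0^iz_0^i-\|\bar x^i\|\|\bar z^i\|\big)\le2x^tz\le2s\tau,$$

so $\tau/(\lambda_j\kappa_j)\ge1/(2s)$ for every $j$. In this notation,

$$F(u)=\big[f(x)+\rho\|g(x)\|_1\big]+\nu\sigma\log\tau+\sum_{j=1}^{2s}\frac\mu2\log\frac1{\lambda_j}+\sum_{j=1}^{2s}\frac\nu2\log\frac{\tau}{\lambda_j\kappa_j}.$$

Along the iterates, each of these $4s+2$ terms is bounded below, by (A2), (9) and the preceding bound. Their sum is at most $F(u_0)$, by (10) and (13). Hence each term is bounded. It follows that $\log\tau$ and all $\log\lambda_j$ are bounded, and then so are all $\log\kappa_j$. Thus, for some $M\ge1$, the points $u_k$ lie in the compact set

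$$S=\{u\mid 1/M\le\lambda_j,\kappa_j\le M\ \text{ for all } j\}\subset U.$$

By (A5), the $p_k$ lie in a compact subset of $\operatorname{int}\mathcal K$. The matrix $TX^{-1}ZT$ and its inverse are continuous functions of $(u,p)\in U\times\operatorname{int}\mathcal K$, so $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded. Finally, $\|y_{k+1}\|_\infty<\rho$ by (A6).

(ii) By (i), the right-hand side of (10) is at least a positive constant times $\|\Delta x_k\|^2+a_k^2+\|v_k\|^2$. By (i) and (11), $\|\Delta u_k\|^2$ is at most a constant times the same sum. □

We can now prove [8, Theorem 3], with the additional conclusion (15).

**Theorem 1** *Let* (A1)–(A6) *hold, and let $\{w_k\}$ be an infinite sequence of iterates of Algorithm SOCPLS, with or without the stopping test. Then $\{w_k\}$ has an accumulation point, and each of its accumulation points is a BKKT point. Moreover,*

$$\sum_{k=0}^\infty\|r(w_k,\mu)\|^2<\infty. \tag{15}$$

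*Proof.* Take $S$ and $c$ from Lemma 4, and then $\delta$ and $C$ from Lemma 3. With the convention $\delta/0=\infty$, put

$$\eta_k=\min\Big\{1,\ \frac{(1-\varepsilon_0)c}{C},\ \frac{\delta}{\|\Delta u_k\|}\Big\}.$$

For $0<\alpha\le\eta_k$, the point $u_k+\alpha\Delta u_k$ lies in $U$, and (12) and (14) give

$$F(u_k+\alpha\Delta u_k)-F(u_k)\le\alpha\Delta F_l(u_k;\Delta u_k)+\alpha(1-\varepsilon_0)c\|\Delta u_k\|^2\le\varepsilon_0\alpha\Delta F_l(u_k;\Delta u_k).$$

So Step 3 starts from $\bar\alpha_k\ge\gamma\eta_k$ and rejects only steps longer than $\eta_k$. Hence $\alpha_k\ge\beta\gamma\eta_k$. By (13) and (14),

$$F(u_k)-F(u_{k+1})\ge\varepsilon_0\beta\gamma c\,\eta_k\|\Delta u_k\|^2\ge c'\min\{\|\Delta u_k\|,\|\Delta u_k\|^2\} \tag{16}$$

for a constant $c'>0$. The left-hand sides have a finite sum, since $F$ is bounded on $S$. Therefore $\|\Delta u_k\|<1$ for all large $k$, and $\sum_k\|\Delta u_k\|^2<\infty$.

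Now let $\hat w_k=(x_k,y_{k+1},z_k)$. Equations (4) and (5), and equation (8) multiplied by $\mathrm{Arw}(x_k)$, say that

$$r(\hat w_k,\mu)=-\begin{pmatrix}G_k\Delta x_k-\Delta z_k\\ A(x_k)\Delta x_k\\ \mathrm{Arw}(x_k)(H_k\Delta x_k+\Delta z_k)\end{pmatrix}=O(\|\Delta u_k\|). \tag{17}$$

We have $\|w_{k+1}-\hat w_k\|\le\|\Delta u_k\|$, and $r(\cdot,\mu)$ is Lipschitz continuous on bounded sets. Hence $r(w_{k+1},\mu)=O(\|\Delta u_k\|)$, which proves (15).

By Lemma 4(i), $\{w_k\}$ has an accumulation point, and every accumulation point $w$ has $(x,z)\in S\subset U$. By (15) and continuity, $r(w,\mu)=0$. □

**Remarks** (i) Under (A1)–(A6), the algorithm with $\varepsilon'>0$ stops after finitely many iterations, because of (15).

(ii) Assumption (A3) was not used above. Its only role is to make (4)–(6) uniquely solvable. Theorem 1 holds without it, provided each $\Delta w_k$ is some solution of these equations.

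(iii) It is remarked in [8] that continuous first derivatives suffice when $G_k$ is a quasi-Newton matrix. Our argument covers this case too, except for (15). Lemmas 1, 2 and 4 use no second derivatives. For any $\theta>0$, Lemma 3 holds with the error term $\theta\alpha\|d\|$ and a $\delta$ that depends on $\theta$. Given $\epsilon>0$, take $\theta=(1-\varepsilon_0)c\epsilon$. Whenever $\|\Delta u_k\|\ge\epsilon$, the derivation of (16) works with $\eta_k=\min\{1,\delta/\|\Delta u_k\|\}$, so this happens only finitely often. Thus $\Delta u_k\to0$. Then (17) and the uniform continuity of $r(\cdot,\mu)$ on bounded sets give $r(w_k,\mu)\to0$. □

## 4 Concluding remarks

We have proved the global convergence theorem of Yamashita and Yabe for their algorithm, merit function and assumptions. The table shows what replaces each part of the original argument.

| In [8] | Here |
|---|---|
| Nonsingularity of the Newton matrix and a prior bound on the directions (Lemmas 1 and 7(iv)) | Not needed, since (16) holds for directions of any length |
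| Separate treatment of $\Delta x=0$ (Lemma 2) | Not needed, since (14) includes $\Delta z$ |
| Minimum and limits of the potential, followed by separate bounds on the iterates (Lemmas 3 and 7(i), (ii)) | One decomposition of $F$ into terms that are bounded below |
| Descent of the potential by common Jordan frames, mean inequalities and their equality cases (Lemma 5) | The expansion of $v^tH^{-1}v$ |
| Directional derivatives and a mean value inequality (Lemma 6, stated there without proof) | Taylor's theorem |
| Subsequence argument by contradiction, followed by successive limits (Theorem 3) | The telescoping sum (16) and the identity (17) |

The constants in our estimates depend on $\mu$ and on the bounds in the assumptions. For this reason, (15) does not by itself bound the total work as $\mu\downarrow0$.
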